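# Maximizing over Random Scenario Batches for the Lagrangian Dual in Stochastic Mixed-Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partitioned subgradient method of Lim, Linderoth, Luedtke, and Wright splits the scenarios at random into batches of size $K$ at every iteration and takes one subgradient step in each batch. We ask what happens if each batch instead maximizes its part of the Lagrangian dual. Suppose that there are $n<K$ first-stage variables, the scenario dual functions are $M$-Lipschitz, some optimal solution has all scenario multipliers of norm at most $R$, and the batches search over multipliers of norm at most $2R$. For any number of scenarios, we bound the expected gap after $L$ iterations by a constant times $MR(\sqrt n/K)(K/n)^{2^{-L}}$. After about $\log\log(K/n)$ iterations, the bound continues to decrease as the power $-1/n$ of the number of further iterations. The bound is attained up to an absolute constant for $L\le 2^n$, and up to a factor $O(\sqrt n)$ for all $L$. We also show that accuracy $\epsilon MR$ has a critical batch size of order $\min\{\epsilon^{-2},\sqrt n/\epsilon\}$. Above it, $O(\log\log(1/\epsilon))$ iterations suffice. Below it, more than $2^n$ iterations are needed in the worst case by every method whose partitions are independent of the data and whose batches never decrease the bound.

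**Keywords:** stochastic mixed-integer programming • dual decomposition • scenario grouping • parallel optimization

## 1. Introduction

We study how quickly the Lagrangian dual of a stochastic mixed-integer program (SMIP) can be solved by optimizing over small random batches of scenarios. A two-stage SMIP with equally likely scenarios $s\in S:=\{1,\dots,N\}$ has the form

$$
\phi^{\rm SMIP}:=\min\Big\{\frac1N\sum_{s\in S}(c^\top x+q_s^\top y_s)\ :\ (x,y_s)\in Z_s,\ s\in S\Big\},
\tag{1}
$$

where $x\in\mathbb R^n$ and each $Z_s$ is a mixed-integer set. Dual decomposition (Carøe and Schultz 1999) gives each scenario its own copy of $x$ and prices the disagreement between copies. This leads to the concave functions

$$
\mathcal L_s(\lambda_s):=\min\{c^\top x+q_s^\top y+\lambda_s^\top x:(x,y)\in Z_s\},\qquad
\mathcal L(\lambda):=\sum_{s\in S}\mathcal L_s(\lambda_s),
\tag{2}
$$

and to the lower bound

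$$
\phi^{\rm LD}:=\max_{\lambda\in C}\frac1N\mathcal L(\lambda),\qquad C:=\Big\{\lambda:\sum_{s\in S}\lambda_s=0\Big\}.
\tag{3}
$$

Lim et al. (2021) parallelize the subgradient method for (3) by drawing a new random partition of $S$ into batches of size $K$ at each iteration. Each batch takes one step that preserves the sum of its multipliers, so it need not wait for all the other batches. They contrast this use of partitions with *scenario grouping*, in which each group of scenarios is solved to optimality as a small stochastic program.

The two uses can be combined. Keep the random repartitioning, but let each batch solve its own small dual problem, and carry the multipliers into the next partition. The first iteration produces a Lagrangian version of the grouping bound, with error of order $K^{-1/2}$. Our question is how much the later iterations add, when $N$ may be arbitrarily large compared with $K$.

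The answer has two phases. For fixed $n<K$ and bounded multipliers (Assumption 1), the worst-case errors after the first iterations are of order

$$
K^{-1/2},\quad K^{-3/4},\quad K^{-7/8},\quad\dots,
$$

so the error reaches order $1/K$ in about $\log\log K$ iterations. Then progress slows sharply: $j$ further iterations reduce the worst-case error only to order $K^{-1}j^{-1/n}$. Such a slowdown occurs for every method that uses data-independent partitions and never lets a batch lower the bound. The subgradient method avoids it by accepting steps that make the bound worse.

Section 1.1 reviews earlier work, and Section 2 defines the method. Section 3 gives the convergence bound, Section 4 gives lower bounds, and Section 5 draws consequences for the batch size. Section 6 concludes. The longer proofs are in the appendices.

### 1.1. Related Work

Bounds from groups or samples of scenarios have been studied by Mak et al. (1999), Sandıkçı et al. (2013), Maggioni and Pflug (2016), and Sandıkçı and Özaltın (2017), among others. These bounds improve with the group size. For random groups under our assumptions, the best guarantee we know is the standard sampling estimate $MR/\sqrt K$, which we recall in Proposition 1. Escudero et al. (2013) attach multipliers to a fixed clustering of the scenarios. Kothari et al. (2026) shrink the master problem by aggregating constraints.

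The closest convergence results concern block coordinate methods with linear coupling constraints. Necoara et al. (2017) treat smooth objectives. Tseng and Yun (2009) and Necoara and Patrascu (2014) allow a nonsmooth term that is separable by coordinates, and obtain rates that deteriorate with $N$; see also Reddi et al. (2015). The functions (2) are generally neither smooth nor separable by coordinates. Subgradient steps do handle such functions (Lim et al. 2021, Camisa et al. 2021), and we compare with them in Section 5.

Groupwise optimization has also been studied as a model of trade. It has long been known that the group size needed for optimality is tied to the number of goods (Graham et al. 1976, Goldman and Starr 1982). Frongillo and Reid (2015) give rates for related trading dynamics. The dimension-free error $K^{-1/2}$ is akin to the Helly theorem of Adiprasito et al. (2020).

We borrow several tools. Lemma 1 uses the decomposition into elementary vectors of Rockafellar (1969), as do Tseng and Yun (2009) and Necoara and Patrascu (2014). Proposition 2 uses localization (Bartlett et al. 2005), offset processes (Liang et al. 2015), and the integration by parts of Stein (1981). Exponents involving $2^{-L}$ are familiar from batched bandits (Perchet et al. 2016). To our knowledge, the bounds below that are uniform in $N$ and improve with repartitioning, and the lower bounds that match them, are new.

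## 2. Exact Batch Ascent for the Lagrangian Dual

### 2.1. The Batch Subproblem

Norms are Euclidean unless a subscript says otherwise, and $t_+:=\max\{t,0\}$. The batch size $K\ge2$ divides $N$.

**Assumption 1.** *Each $\mathcal L_s$ is finite, concave, and $M$-Lipschitz on $\mathbb R^n$. Problem (3) has a solution $\lambda^*$ with $\|\lambda_s^*\|\le R$ for all $s\in S$.*

The Lipschitz condition holds when the scenario problems have finite values and every feasible $x$ has norm at most $M$. Replacing $\mathcal L_s(\mu)$ by $\mathcal L_s(R\mu)/(MR)$ reduces any instance to one with $M=R=1$.

Let $\mathcal B:=\{\lambda\in C:\|\lambda_s\|\le2R\text{ for all }s\}$. For $\lambda\in\mathcal B$, the *gain* of a set $T\subseteq S$ is

$$
G_\lambda(T):=\max\Big\{\sum_{s\in T}\big(\mathcal L_s(\mu_s)-\mathcal L_s(\lambda_s)\big):\ \sum_{s\in T}\mu_s=\sum_{s\in T}\lambda_s,\ \ \|\mu_s\|\le2R\Big\}.
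\tag{4}
$$

The size of this problem does not depend on $N$, and it can be solved by a cutting-plane or bundle method. We measure progress by the gap

$$
\Delta(\lambda):=\phi^{\rm LD}-\mathcal L(\lambda)/N .
$$

### 2.2. The Method

**Algorithm 1** (Exact Batch Ascent)

1. Set $\lambda^0\leftarrow0$.
2. For $k=1,2,\dots,L$:
   - Draw a uniform partition $\mathcal P^k$ of $S$ into batches of size $K$, independently of the past.
   - For each $T\in\mathcal P^k$, let $[\lambda^k_s]_{s\in T}$ be any maximizer in (4) with $\lambda=\lambda^{k-1}$.
3. Return the lower bound $\mathcal L(\lambda^L)/N$.

Write $\Delta_k:=\Delta(\lambda^k)$. The iterates stay in $\mathcal B$, and $MR\ge\Delta_0\ge\Delta_1\ge\cdots\ge0$. A batch can start as soon as the preceding batches of its members have finished. The dependency graph is therefore the same as in the partitioned subgradient method.

The first iteration is covered by a standard sampling argument.

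**Proposition 1.** *Under Assumption 1,*

$$
\mathbb E\Delta_1\le MR\sqrt{\frac{N-K}{K(N-1)}}\le\frac{MR}{\sqrt K}.
$$

**Proof.** Let $\bar\lambda_T$ be the mean of $\lambda_s^*$ over $s\in T$. The vectors $\mu_s=\lambda_s^*-\bar\lambda_T$ are feasible in (4) at $\lambda=0$, and $\mathcal L_s(\mu_s)\ge\mathcal L_s(\lambda_s^*)-M\|\bar\lambda_T\|$. Hence $\mathbb E\Delta_1\le M\,\mathbb E\|\bar\lambda_T\|$. Since $\sum_s\lambda^*_s=0$, the variance formula for sampling without replacement gives $\mathbb E\|\bar\lambda_T\|^2\le R^2(N-K)/(K(N-1))$. □

Our upper bounds also apply to grouping bounds with multipliers. For $\lambda\in C$ and a partition $\mathcal P$, define

$$
\phi(\mathcal P,\lambda):=\frac1N\sum_{T\in\mathcal P}\min\Big\{\sum_{s\in T}(c^\top x+q_s^\top y_s+\lambda_s^\top x):(x,y_s)\in Z_s,\ s\in T\Big\}.
$$

The usual grouping bound is $\phi(\mathcal P,0)$. The value $\phi(\mathcal P,\lambda)$ depends on $\lambda$ only through its batch sums, so

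$$
\mathcal L(\lambda^k)/N\ \le\ \phi(\mathcal P^k,\lambda^{k-1})\ \le\ \phi^{\rm SMIP}.
\tag{5}
$$

## 3. Convergence Analysis

### 3.1. The Gain of a Random Batch

For $\lambda\in\mathcal B$ and a uniformly random $m$-element set $T\subseteq S$, let $\gamma_m(\lambda):=\mathbb E\,G_\lambda(T)/m$. Then $\gamma_N(\lambda)=\Delta(\lambda)$, and

$$
\mathbb E[\Delta_{k+1}\mid\lambda^k]=\Delta_k-\gamma_K(\lambda^k).
\tag{6}
$$

We need two estimates of $\gamma_m$, both proved in Appendix A. The first compares small batches with large ones.

**Lemma 1.** *If $n<K\le m\le N$ and $\lambda\in\mathcal B$, then*

$$
\gamma_K(\lambda)\ge\frac{\binom{K-1}{n}}{\binom{m-1}{n}}\,\gamma_m(\lambda).
$$

Taking $m=N$ gives convergence on each fixed instance, but at a rate that degenerates as $N$ grows. The second estimate shows that $m$ of order $MR\sqrt n/\Delta$ already captures half of the gap.

**Proposition 2.** *Suppose that Assumption 1 holds, $\lambda\in\mathcal B$, and $\Delta:=\Delta(\lambda)\le MR$. With $A:=4300$, we have for $1\le m\le N$ that*

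$$
\gamma_m(\lambda)\ge\Delta-\sqrt{\frac{A\,MR\sqrt n\,\Delta}{m}} .
$$

The error term shrinks with the current gap, which is why repartitioning helps. Its dependence on the dimension comes from the next lemma. The lemma's bound does not involve the number of vectors.

**Lemma 2.** *Let $v_1,\dots,v_m\in\mathbb R^D$ have norm at most one, and let $g_1,\dots,g_m$ be independent standard normal variables. For every $\eta>0$,*

$$
\mathbb E\max_{\|w\|\le1}\sum_{i=1}^m\big(g_i\langle v_i,w\rangle-\eta|\langle v_i,w\rangle|\big)\le\frac{2\sqrt D}{\eta}.
$$

### 3.2. A Rate Independent of the Number of Scenarios

For $K>n$, put $\omega_L:=(K/n)^{2^{-L}}$. Let $L_0$ be the least integer $L\ge1$ with $\omega_L\le2$, so that $L_0$ is about $\log_2\log_2(K/n)$. Define

$$
\ell_L:=1+(L-L_0)_+,\qquad
\rho_L:=\frac{\sqrt n}{K}\Big(\frac Kn\Big)^{2^{-L}}\ell_L^{-1/n}.
\tag{7}
$$

**Theorem 1.** *There is an absolute constant $c_0\ge1$ with the following property. If Assumption 1 holds and $K>n$, then for every $N$, every $L\ge1$, and every way of breaking ties, Algorithm 1 satisfies*

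$$
\mathbb E\Delta_L\le c_0\,MR\,\rho_L .
$$

The proof appears in Appendix A. By (5), the expected grouping bound $\mathbb E\,\phi(\mathcal P^L,\lambda^{L-1})$ is at least $\phi^{\rm LD}-c_0MR\rho_L$. For $L=1,2,3$, the guaranteed errors are of order $MR$ times $K^{-1/2}$, $n^{1/4}K^{-3/4}$, and $n^{3/8}K^{-7/8}$.

## 4. Lower Bounds

The instances in this section are two-stage linear programs with complete recourse and $n$ first-stage variables. They satisfy Assumption 1. The number of scenarios may depend on $n$, $K$, and $L$. Proofs are in Appendix B.

### 4.1. General Ascent Methods

A *batch ascent method* starts at $\lambda=0$. At each iteration, it uses a partition into batches of size $K$. The sequence of partitions may be deterministic or random and may depend on $N$, but it is otherwise independent of the instance. Each batch $T$ may change its multipliers in any way that preserves their sum and does not decrease $\sum_{s\in T}\mathcal L_s(\lambda_s)$.

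This class contains Algorithm 1, with or without the norm constraints. It also contains proximal steps, serious steps of a bundle method, and subgradient steps with a monotone line search, when these are applied within each batch.

**Theorem 2.** *Fix $n$, $K$, and a batch ascent method.*

*(a) If $K\le n$, there is an instance with $N=2K$ on which, for every $L$,*

$$
\Delta_L\ge MR\,\frac{\sqrt{\min\{K,\,n+1-K\}}}{6K}.
$$

*(b) If $K>n/2$, then for every $L\ge1$ and every integer $1\le r\le(n+1)/2$, there is an instance on which*

$$
\mathbb E\Delta_L\ge MR\,\frac{\sqrt r}{51K}\,L^{-1/(n+1-r)} .
$$

Part (a) shows that Proposition 1 is tight up to a constant for all $L$ when $K\le(n+1)/2$. In part (b), the choice $r=1$ gives the exponent $1/n$ of Theorem 1. The choice $r=\lceil n/2\rceil$ gives

$$
\mathbb E\Delta_L\ge MR\,\frac{\sqrt n}{73K}\,L^{-2/n},
\tag{8}
$$

which is at least $MR\sqrt n/(292K)$ for $L\le2^n$.

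### 4.2. Exact Batch Ascent

The next result shows that the first phase of Theorem 1 is also tight. Every batch subproblem met on these instances has a unique solution, so the result does not rely on unfavorable tie-breaking.

**Theorem 3.** *Let $K>n$ and $L\ge1$, and write $n=pd$ with positive integers $p$ and $d$. There is an instance on which Algorithm 1 satisfies*

$$
\mathbb E\Delta_L\ge MR\,\frac{\sqrt p}{100K}\,\omega_L\,\ell_L^{-1/d}.
$$

Let $\mathcal E(n,K,L)$ be the supremum of $\mathbb E\Delta_L/(MR)$ for Algorithm 1, taken over all $N$, all instances satisfying Assumption 1, and all tie-breaking rules.

**Corollary 1.** *Let $K>n$ and $L\ge1$. Then*

$$
\frac{\rho_L}{100\sqrt n}\le\mathcal E(n,K,L)\le c_0\rho_L .
$$

*If $L\le\max\{L_0,2^n\}$, then also $\mathcal E(n,K,L)\ge\rho_L/600$.*

**Proof.** The displayed bounds are Theorem 3 with $(p,d)=(1,n)$ and Theorem 1. For $L\le L_0$, apply Theorem 3 with $(p,d)=(n,1)$. For $L_0<L\le2^n$, apply (8) and note that $\rho_L\le2\sqrt n/K$. □

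In particular, for each fixed $n$, formula (7) gives the exact order of the worst-case error, uniformly in $K>n$ and $L$.

## 5. Batch Size and Parallel Performance

The preceding results identify the batch size needed for a given accuracy, up to a constant factor.

**Corollary 2.** *Let $0<\epsilon\le1/2$ and $K^*:=\min\{\epsilon^{-2},\sqrt n/\epsilon\}$.*

*(a) If $K\ge2c_0K^*$ and $L\ge1+\log_2\log_2(1/\epsilon)$, then Algorithm 1 has $\mathbb E\Delta_L\le\epsilon MR$ on every instance satisfying Assumption 1.*

*(b) If $K\le K^*/300$, then every batch ascent method has an instance on which $\mathbb E\Delta_L>\epsilon MR$ for all $L\le2^n$.*

**Proof.** (a) If $K\ge\epsilon^{-2}$, use Proposition 1. Otherwise $2c_0\sqrt n/\epsilon\le K<\epsilon^{-2}$, which implies $K>n$ and $\omega_L\le2$. Theorem 1 then gives $\mathbb E\Delta_L\le2c_0MR\sqrt n/K\le\epsilon MR$.

(b) Use Theorem 2(a) when $K\le n/2$. Otherwise use (8) with $L=2^n$ and the monotonicity of $\Delta_L$. □

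For fixed $n$, a single round of batch solves needs batches of order $\epsilon^{-2}$. A few more rounds reduce this to order $\epsilon^{-1}$.

Below the critical size, the comparison with subgradient steps is striking. Corollary 2 of Lim et al. (2021), with the best constant step length, bounds the expected gap of their averaged iterate by

$$
MR\sqrt{\frac{K(N-1)}{N(K-1)}\cdot\frac1L}\ \le\ MR\sqrt{\frac2L}.
$$

Their method thus needs $O(\epsilon^{-2})$ iterations for every $n$ and every $K\ge2$. By (8), a batch ascent method with $K>n/2$ needs at least $(\sqrt n/(73K\epsilon))^{n/2}$ iterations in the worst case. Requiring each batch of their method to improve its bound would therefore destroy their guarantee.

For fixed $K>n$ and large $L$, exact maximization has a better exponent than their bound when $n=1$, the same exponent when $n=2$, and a worse one when $n\ge3$.

## 6. Conclusions

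Random repartitioning turns scenario grouping into an iterative method for the Lagrangian dual, with an error bound that does not depend on the number of scenarios. Under Assumption 1 and for $K>n$, a doubly logarithmic number of iterations lowers the worst-case error from order $MR/\sqrt K$ to order $MR\sqrt n/K$. In the worst case, substantial further progress requires exponentially many iterations, partitions that depend on the data, or steps that lower the bound.

The results have several limits. They count iterations, not MIP solves, and an iteration of Algorithm 1 costs more than a subgradient iteration. The upper bound uses a known bound $R$ on every scenario's optimal multiplier. The constants are large, and we have not run experiments. For $L>\max\{L_0,2^n\}$, the upper and lower bounds may differ by a factor of order $\sqrt n$.

## Appendix A. Proofs from Section 3

Throughout this appendix, we take $M=R=1$.

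**Proof of Lemma 1.** Fix $U\subseteq S$ with $|U|=m$, and let $\mu$ attain $G_\lambda(U)$. For $s\in U$, put $\delta_s=\mu_s-\lambda_s$ and $a_s=\mathcal L_s(\mu_s)-\mathcal L_s(\lambda_s)$. Consider the cone

$$
Y:=\Big\{y\in\mathbb R_+^U:\sum_{s\in U}y_s\delta_s=0\Big\}.
$$

Suppose that $y\in Y$ satisfies $y\le\mathbf 1$ and is supported in $T\subseteq U$. Then the vectors $\lambda_s+y_s\delta_s$ are feasible in (4) for $T$. Concavity gives

$$
G_\lambda(T)\ge\langle a,y\rangle .
\tag{A.1}
$$

The cone $Y$ is pointed and contains $\mathbf 1$. It is defined by $n$ equations in the nonnegative orthant, so its extreme rays have at most $n+1$ nonzero entries. Hence $\mathbf 1=\sum_jy^j$, where each $y^j\in Y$ has at most $n+1$ nonzero entries.

We have $\sum_j\langle a,y^j\rangle=G_\lambda(U)$. Applying (A.1) to $T=U$ and $y=\mathbf 1-y^j$ shows that $\langle a,y^j\rangle\ge0$ for each $j$.

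Now let $T$ be a uniform $K$-element subset of $U$. Apply (A.1) to the sum of those $y^j$ that are supported in $T$. Each $y^j$ is included with probability at least $\binom K{n+1}/\binom m{n+1}$. Therefore

$$
\mathbb E\,G_\lambda(T)\ge\frac{\binom K{n+1}}{\binom m{n+1}}\,G_\lambda(U).
$$

Averaging over $U$ and dividing by $K$ gives the result. □

**Proof of Lemma 2.** By restricting to their span, we may assume that the $v_i$ are nonzero and span $\mathbb R^D$. Put $\tau=2\sqrt D/\eta$ and $\beta=1/\sqrt D$, so that $\eta\beta/2=1/\tau$. Let $\psi(t)=t^2/(2\beta)$ for $|t|\le\beta$, and $\psi(t)=|t|-\beta/2$ otherwise. Define

$$
Q(w):=\frac\tau2\|w\|^2+\eta\sum_i\psi(\langle v_i,w\rangle).
$$

Since $\psi(t)\le|t|$, the maximum in the lemma is at most

$$
\frac\tau2+\max_{w\in\mathbb R^D}\Big\{\sum_ig_i\langle v_i,w\rangle-Q(w)\Big\}.
\tag{A.2}
$$

The function $Q$ is strongly convex with a Lipschitz gradient, so $\nabla Q$ is a bi-Lipschitz bijection. The maximizer in (A.2) is $\hat w=(\nabla Q)^{-1}(\sum_ig_iv_i)$. It is Lipschitz in $g$, and almost surely $|\langle v_i,\hat w\rangle|\ne\beta$ for all $i$.

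Let $I=\{i:|\langle v_i,\hat w\rangle|<\beta\}$. Almost everywhere,

$$
\frac{\partial\hat w}{\partial g_i}=H^{-1}v_i,\qquad H:=\tau\,\mathrm{Id}+\frac\eta\beta\sum_{i\in I}v_iv_i^\top .
$$

We have $\sum_{i\in I}v_i^\top H^{-1}v_i\le\beta D/\eta$, and $v_i^\top H^{-1}v_i\le1/\tau$ for every $i$. Gaussian integration by parts thus gives

$$
\mathbb E\sum_ig_i\langle v_i,\hat w\rangle
=\mathbb E\sum_iv_i^\top H^{-1}v_i
\le\frac{\beta D}{\eta}+\frac{\mathbb E(m-|I|)}{\tau}.
$$

Each $i\notin I$ contributes at least $\eta\beta/2=1/\tau$ to $Q(\hat w)$, which cancels the last term. The expectation of (A.2) is therefore at most $\tau/2+\beta D/\eta=2\sqrt D/\eta$. □

**Proof of Proposition 2.** The case $\Delta=0$ is trivial, so assume $0<\Delta\le1$.

*Step 1: Duality and independent sampling.* For $z\in\mathbb R^n$, define

$$
h_s(z):=\max_{\|\mu\|\le2}\big\{\mathcal L_s(\mu)-\mathcal L_s(\lambda_s)-\langle z,\mu-\lambda_s\rangle\big\}\ge0 .
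$$

The Lagrangian of (4) is continuous and concave in $\mu$ on a compact convex set, and affine in the multiplier $z$. The minimax theorem gives $G_\lambda(T)=\inf_z\sum_{s\in T}h_s(z)$.

Draw $s_1,\dots,s_m$ independently and uniformly from $S$. Complete their set of distinct values at random to an $m$-element set $T$. Then $T$ is uniform. Given $T$, each of its members has expected multiplicity one among the draws, by symmetry. An infimum of linear functions of the multiplicities is concave, so Jensen's inequality gives

$$
m\gamma_m(\lambda)\ge\mathbb E\inf_z\sum_{i=1}^mh_{s_i}(z).
\tag{A.3}
$$

This is the comparison of sampling with and without replacement due to Hoeffding (1963).

*Step 2: Reduction to linear functions.* Define vectors in $\mathbb R^{n+2}$ by

$$
v_s:=\big(\mathcal L_s(\lambda_s^*)-\mathcal L_s(\lambda_s),\ \lambda_s^*-\lambda_s,\ 1\big),\qquad
w(z):=\big(1,\ -z,\ (\|z\|-1)_+\big).
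$$

Then $\|v_s\|\le\sqrt{19}$ and $\|w(z)\|\le\sqrt2\max\{1,\|z\|\}$.

In the definition of $h_s(z)$, take $\mu=\lambda_s^*$ if $\|z\|\le1$, and $\mu=\lambda_s^*-z/\|z\|$ otherwise. Together with $h_s\ge0$, this gives

$$
h_s(z)\ge\langle v_s,w(z)\rangle_+ .
$$

Let $v$ denote $v_s$ for a uniformly random $s$. Since $\lambda,\lambda^*\in C$ and $\Delta\le1$,

$$
\mathbb E\langle v,w(z)\rangle=\Delta+(\|z\|-1)_+\ge\Delta\max\{1,\|z\|\}.
$$

Scale $w(z)$ by the factor $\Delta/\mathbb E\langle v,w(z)\rangle_+$, which is at most $1/\max\{1,\|z\|\}$. The resulting vector $w$ satisfies $\mathbb E\langle v,w\rangle_+=\Delta$ and $\mathbb E\langle v,w\rangle\ge0$. It therefore belongs to

$$
\mathcal W:=\{w:\|w\|\le\sqrt2,\ \ \mathbb E|\langle v,w\rangle|\le2\Delta\}.
$$

Because the scaling factor is at most one, we obtain for every $z$ that

$$
\sum_ih_{s_i}(z)\ge m\Delta-\sup_{w\in\mathcal W}\sum_i\big(\mathbb E\langle v,w\rangle_+-\langle v_{s_i},w\rangle_+\big).
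\tag{A.4}
$$

*Step 3: The supremum.* Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, and put

$$
V:=\mathbb E\sup_{w\in\mathcal W}\sum_i\sigma_i\langle v_{s_i},w\rangle .
$$

The symmetrization and contraction inequalities (Shalev-Shwartz and Ben-David 2014, Lemmas 26.2 and 26.9) state that every 1-Lipschitz $\varphi:\mathbb R\to\mathbb R$ satisfies

$$
\mathbb E\sup_{w\in\mathcal W}\sum_i\big(\varphi(\langle v_{s_i},w\rangle)-\mathbb E\varphi(\langle v,w\rangle)\big)\le2V.
\tag{A.5}
$$

Taking $\varphi(t)=-t_+$ and using (A.3) and (A.4), we get $m\gamma_m(\lambda)\ge m\Delta-2V$.

To bound $V$, write a standard normal variable as $\sigma_i|g_i|$, and recall that $\mathbb E|g_i|=\sqrt{2/\pi}$. Apply Jensen's inequality to the variables $|g_i|$, and then Lemma 2 with $\eta\sqrt{2/\pi}$ in place of $\eta$. After rescaling $v_s$ and $w$, this gives

$$
\mathbb E\sup_{w\in\mathcal W}\sum_i\big(\sigma_i\langle v_{s_i},w\rangle-\eta|\langle v_{s_i},w\rangle|\big)\le\frac{\pi\sqrt{38(n+2)}}{\eta}\le\frac J\eta,
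$$

where $J:=\pi\sqrt{114\,n}$. By (A.5) with $\varphi(t)=|t|$,

$$
\mathbb E\sup_{w\in\mathcal W}\sum_i|\langle v_{s_i},w\rangle|\le2m\Delta+2V.
$$

Hence $V\le J/\eta+\eta(2m\Delta+2V)$. For $\eta\le1/4$, it follows that $V\le2J/\eta+4\eta m\Delta$, and so

$$
m\gamma_m(\lambda)\ge m\Delta-4J/\eta-8\eta m\Delta .
$$

This inequality also holds for $\eta>1/4$, because its right side is then negative. Optimizing over $\eta>0$ gives $\gamma_m(\lambda)\ge\Delta-\sqrt{128J\Delta/m}$. Finally, $128\pi\sqrt{114}<4300$. □

**Proof of Theorem 1.** Put $b:=A\sqrt n/K$ and $\bar\Delta_k:=\mathbb E\Delta_k$.

*First phase.* By (6), Proposition 2, and Jensen's inequality, $\bar\Delta_{k+1}\le\sqrt{b\bar\Delta_k}$. Proposition 1 gives $\bar\Delta_1\le K^{-1/2}\le b\omega_1$. By induction,

$$
\bar\Delta_k\le b\,\omega_k\qquad\text{for all }k\ge1.
\tag{A.6}
$$

This proves the theorem for $L\le L_0$.

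*Second phase.* Consider an iterate $\lambda$ with gap $\Delta>0$. If $\Delta\ge4b$, Proposition 2 gives $\gamma_K(\lambda)\ge\Delta/2$.

If $\Delta<4b$, let $m=\lceil4bK/\Delta\rceil\ge K$. Then $\gamma_{\min\{m,N\}}(\lambda)\ge\Delta/2$, by Proposition 2 when $m\le N$ and by $\gamma_N(\lambda)=\Delta$ otherwise. Use Lemma 1 together with

$$
\binom{K-1}n\ge\Big(\frac K{2n}\Big)^n,\qquad\binom{m-1}n\le\Big(\frac{e(m-1)}n\Big)^n .
$$

With $B:=8eb$, we obtain $\gamma_K(\lambda)\ge\frac\Delta2(\Delta/B)^n$. In both cases, therefore,

$$
\gamma_K(\lambda)\ge\frac{\Delta^{n+1}}{2(B+\Delta)^n}.
$$

The right side is convex in $\Delta$, being the perspective of a convex power composed with an affine map. By (6) and Jensen's inequality,

$$
\bar\Delta_{k+1}\le\bar\Delta_k-\frac{\bar\Delta_k^{n+1}}{2(B+\bar\Delta_k)^n}.
$$

For $k\ge L_0$, (A.6) gives $\bar\Delta_k\le2b\le B$. Thus $t_k:=\bar\Delta_k/(2B)\le1/2$ satisfies $t_{k+1}\le t_k(1-t_k^n/2)$.

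We may assume that the $t_k$ are positive. Then $t_{k+1}^{-n}\ge t_k^{-n}+n/2$, and so $t_L^{-n}\ge2^n+n(L-L_0)/2\ge\ell_L/2$. We conclude that $\bar\Delta_L\le4B\,\ell_L^{-1/n}$. Since $\omega_L\ge1$, the theorem holds with $c_0=32eA$. □

## Appendix B. Proofs from Section 4

In both constructions, the first-stage set $X$ is a polytope, and

$$
\mathcal L_s(\mu)=\min_{x\in X}\{F_s(x)+\langle\mu,x\rangle\},
$$

where $F_s$ is zero or the positive part of an affine function. Such an $F_s$ is the value function of a linear program with complete recourse.

Let $E_m:=\{x\in\mathbb R^m:\sum_ix_i=0\}$, identified isometrically with $\mathbb R^{m-1}$. Interiors and gradients are taken within these spaces. The gradient of $x\mapsto x_i$ on $E_m$ is $f_i:=e_i-\mathbf 1/m$. Note that $\|f_i\|\le1$ and $\sum_if_i=0$.

**Proof of Theorem 2.** Choose integers $1\le r<m\le\min\{n+1,N\}$, and let

$$
X:=\{x\in E_m:\|x\|_\infty\le1,\ \|x\|_1\le2r\}.
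$$

If $m<n+1$, add first-stage variables fixed at zero. Their multipliers do not affect $\mathcal L$ and can be ignored. We may take $M=\sqrt{2r}$.

Choose $m$ distinct *special* scenarios. The $i$th has $F_s(x)=(x_i+r/(2m))_+$, and all other scenarios have $F_s=0$.

Set $\lambda_s^*=-f_i$ for the $i$th special scenario and $\lambda_s^*=0$ otherwise. Then $\lambda^*\in C$ and $\mathcal L(\lambda^*)=r/2=\sum_sF_s(0)$. By weak duality, $\lambda^*$ is optimal, so we may take $R=1$.

Consider a batch $T$ with at most $m-r$ special scenarios. Choose a set $I$ of $r$ indices whose special scenarios are outside $T$. The point $z=\mathbf 1_I-(r/m)\mathbf 1$ is interior to $X$, and every $F_s$ with $s\in T$ vanishes near $z$. For some $\zeta>0$, therefore,

$$
\mathcal L_s(\mu_s)\le\langle\mu_s,z\rangle-\zeta\|\mu_s\|\qquad(s\in T).
\tag{B.1}
$$

Each $F_s$ is nonnegative and vanishes somewhere on $X$, so $\mathcal L_s(0)=0$ and $\Delta_0=r/(2N)$. By (B.1), any nonzero multipliers that sum to zero over $T$ strictly decrease its objective. Thus a batch ascent method stays at $\lambda=0$ until some batch contains at least $m-r+1$ special scenarios. Until then,

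$$
\frac{\Delta_k}{MR}=\frac{\sqrt r}{\sqrt8\,N}.
\tag{B.2}
$$

For (a), take $r=\min\{K,n+1-K\}$, $m=K+r$, and $N=2K$. No batch can contain $m-r+1=K+1$ special scenarios, so (B.2) holds forever.

For (b), take $m=n+1$ and

$$
N=K\big\lceil4(2L)^{1/(m-r)}\big\rceil\le9KL^{1/(m-r)}.
$$

Then $N\ge4K\ge m$. Place the special scenarios uniformly at random. In any fixed partition, a given set of $m-r+1$ of them shares a batch with probability at most $(K/N)^{m-r}$. There are at most $2^m\le4^{m-r}$ such sets.

The probability that the method can move during the first $L$ iterations is therefore at most $L(4K/N)^{m-r}\le1/2$. The partitions are independent of the placement, so some fixed placement has the same property. For that placement, (B.2) gives $\mathbb E\Delta_L\ge MR\sqrt r/(2\sqrt8\,N)$. The claim follows because $18\sqrt8<51$. □

**Proof of Theorem 3.**

*Step 1: The instance.* Let

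$$
X:=\{(x_1,\dots,x_p):x_j\in E_{d+1},\ \|x_j\|_1\le2\}.
$$

This set has dimension $n$, and we may take $M=2\sqrt p$. Let $N$ be a multiple of $Kp(d+1)$. Divide the scenarios equally among the types $(j,i)$, where $1\le j\le p$ and $1\le i\le d+1$.

A scenario $s$ of type $(j,i)$ has

$$
F_s(x)=(\xi_s+x_{j,i})_+,\qquad\frac1{2(d+1)}<\xi_s<\frac1{d+1},
$$

where the numbers $\xi_s$ are distinct. Let $g_s$ be the vector with $f_i$ in block $j$ and zero elsewhere. Then $\mathcal L_s(0)=0$ and $\mathcal L_s(-g_s)=\xi_s$.

The vector $\lambda^*=[-g_s]_{s\in S}$ lies in $C$ and has value $\sum_sF_s(0)$. It is therefore optimal, and we may take $R=1$.

Call $s$ *open* if $\lambda_s=0$ and *settled* if $\lambda_s=-g_s$. Initially all scenarios are open. Whenever every scenario is open or settled, the gap is $\frac1N\sum_{s\text{ open}}\xi_s$.

*Step 2: One batch.* Suppose that every scenario of $T$ is open or settled, with $\nu_{j,i}$ open scenarios of type $(j,i)$. We claim that (4) has a unique solution, that every scenario is again open or settled in this solution, and that the new counts are

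$$
\nu'_{j,i}=\nu_{j,i}-\min_{i'}\nu_{j,i'} .
\tag{B.3}
$$

We construct a point $z$ that certifies this. If $\nu'_{j,i}>0$, set $z_{j,i}=-t$, where $t\in(0,1/(d+1))$ exceeds exactly $\nu'_{j,i}$ of the numbers $\xi_s$ of that type in $T$ and equals none of them. In each block, at least one index has $\nu'_{j,i}=0$. Give those coordinates nonnegative values that make the block sum to zero.

Then $\|z_j\|_1<2$ for each $j$, so $z$ is interior to $X$. Every $F_s$ with $s\in T$ is differentiable at $z$. The multipliers $\mu_s=-\nabla F_s(z)$ make every scenario open or settled, with counts (B.3). Since $\sum_if_i=0$, they preserve the batch sum.

Any multipliers $\mu'$ with that sum satisfy

$$
\sum_{s\in T}\mathcal L_s(\mu'_s)\le\sum_{s\in T}F_s(z)+\Big\langle\sum_{s\in T}\lambda_s,z\Big\rangle .
$$

Equality holds exactly when $z$ minimizes every $F_s+\langle\mu'_s,\cdot\rangle$ on $X$, that is, when $\mu'=\mu$. This proves the claim.

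*Step 3: Many scenarios.* Fix $K$ and $L$, and let $N\to\infty$. Define $u_0:=K/(p(d+1))\ge K/(2n)$ and

$$
u_{k+1}:=u_k-\mathbb E\min_{1\le i\le d+1}\nu_i .
$$

Here $\nu_i$ counts the occurrences of outcome $i$ in $K$ independent trials, each of which gives each of these $d+1$ outcomes with probability $u_k/K$.

After iteration $k$, the fraction of $S$ that is open and of any given type converges in probability to $u_k/K$. Indeed, if this holds for $k$, then the contents of any two batches of the next partition converge in law to two independent samples of $K$ independent draws. Equation (B.3) and Chebyshev's inequality give the statement for $k+1$. Consequently,

$$
\liminf_{N\to\infty}\mathbb E\Delta_L\ge\frac{p(d+1)u_L}{K}\cdot\frac1{2(d+1)}=MR\,\frac{\sqrt p\,u_L}{4K}.
\tag{B.4}
$$

*Step 4: The recursion.* The variable $W=\nu_1-\nu_2$ has $\mathbb EW^2=2u_k$ and $\mathbb EW^4\le2u_k+12u_k^2$. Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}$. Since $\min_i\nu_i\le(\nu_1+\nu_2-|W|)/2$,

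$$
u_{k+1}\ge\frac{u_k}{\sqrt{1+6u_k}} .
\tag{B.5}
$$

Also, $\min_i\nu_i\le\prod_i\nu_i$ and $\mathbb E\prod_i\nu_i\le u_k^{d+1}$. Hence

$$
u_{k+1}\ge u_k(1-u_k^d).
\tag{B.6}
$$

The right side of (B.5) is increasing in $u_k$. From $u_0\ge\omega_0/2$ and $\omega_0>1$, we get $u_1\ge\omega_1/4$. If $u_k\ge\omega_k/12$ and $\omega_k\ge2$, then

$$
u_{k+1}\ge\frac{\omega_k/12}{\sqrt{1+\omega_k/2}}\ge\frac{\omega_{k+1}}{12}.
$$

Thus $u_k\ge\omega_k/12$ for $1\le k\le L_0$.

Now let $k\ge L_0$. If $u_k\ge1/2$, then (B.5) gives $u_{k+1}\ge1/4$. If $u_k<1/2$, then $du_k^d\le1/2$, and (B.6) gives

$$
u_{k+1}^{-d}\le\frac{u_k^{-d}}{1-du_k^d}\le u_k^{-d}+2d .
$$

By induction, $u_L^{-d}\le12^d+2d(L-L_0)\le12^d\ell_L$ for $L\ge L_0$. Since $\omega_L\le2$ in this range, we have shown that

$$
u_L\ge\frac1{24}\,\omega_L\,\ell_L^{-1/d}\qquad\text{for all }L\ge1.
$$

Substituting into (B.4) and taking $N$ large proves the theorem. □
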